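\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Pb}{P_{\mathrm{b}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Tight Bounds on the Decoding Delay of Random Sparse-Graph Ensembles over the Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the delay which is needed to decode random sparse-graph codes near the capacity of the binary erasure channel, without assuming that the decoder passes messages. The block length tends to infinity, $\eps$ denotes the gap to capacity, and the target bit erasure probability is a positive constant below the erasure probability of the channel. For every multi-edge-type ensemble with bounded degrees, punctured or not, we prove that most bits cannot be recovered from fewer than $\exp(\Omega(\eps^{-1/2}))$ other received bits. Every decoder therefore has delay $\Omega(\eps^{-1/2})$, both as a circuit of two-input gates chosen with knowledge of the erasure pattern and on a concurrent-read exclusive-write parallel machine. The bound does not depend on the degree distributions, and it needs no assumption on degree-2 nodes. We construct low-density parity-check ensembles which attain this order in the circuit model. We also give an explicit parallel decoder for them whose running time is $O(\eps^{-1/2}\log^2(1/\eps))$. The optimal delay thus has exponent $\frac12$, whereas flooding message passing needs $\Omega(1/\eps)$ iterations on the same codes to reach a small bit erasure probability.
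\end{abstract}

\section{Introduction}

Suitably designed low-density parity-check (LDPC) ensembles approach the capacity of the binary erasure channel (BEC) under message-passing decoding \cite{LMSS,Shokrollahi}. The decoder uses each edge of the Tanner graph once, so its work is measured by the number of edges. At a fraction $1-\eps$ of capacity, this number is of order $\log(1/\eps)$ per bit for the best LDPC ensembles. It can be kept bounded by means of punctured bits, as in accumulate-repeat-accumulate (ARA) ensembles \cite{PS}. Recent results on the required degrees, also for other channels, appear in \cite{KU}.

The delay of the decoder grows much faster than its work. Khandekar and McEliece \cite{KM} conjectured that the number of iterations is of order $1/\eps$. Sason and Wiechman \cite{SW} proved an $\Omega(1/\eps)$ lower bound over the BEC for LDPC, irregular repeat-accumulate (IRA) and systematic ARA ensembles whose fraction of degree-2 variable nodes does not vanish. They also showed that turbo-like decoding of ARA codes obeys the same bound. The number of parallel peeling rounds on random hypergraphs is analyzed in \cite{JMT}.

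These results concern particular algorithms, and they leave open how much of the delay is forced by the code itself. The earlier bounds known to us which apply to general decoders are far smaller. The neighborhood bounds of Sahai and Grover \cite{SG}, for binary symmetric and Gaussian channels, give a delay logarithmic in $1/\eps$. The locality bound of Mazumdar, Chandar and Wornell \cite{MCW} for repairing one erasure is also logarithmic.

This paper determines the order of the unavoidable delay over the BEC, in the limit of infinite block length and for a fixed target bit erasure probability. The lower bound is $\Omega(\eps^{-1/2})$. It holds for every random multi-edge-type ensemble with bounded degrees, which includes the three families above as well as protograph and spatially coupled ensembles. It applies to all decoders in two general models of parallel computation (Section~\ref{sec:delay}), because it bounds the number of received bits on which a decoded bit must depend. We show that the order is attained in the circuit model, and that an explicit algorithm attains it up to a factor $\log^2(1/\eps)$ on a parallel random-access machine. To the best of our knowledge, both the lower bound and the speed-up are new.

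The proof in \cite{SW} combines the area theorem \cite{AKtB} with a lower bound on the area consumed by an iteration, which is quadratic in the progress made. We keep this plan, but measure time by the Strahler number of a derivation rather than by its depth. The area consumed is then cubic in the progress. Our main tool is an inequality at a single node which yields this cubic law on any locally tree-like graph, where no one-dimensional transfer chart is available.

Several ingredients have precedents. The elimination of degree-2 checks is the graph reduction of \cite{PS}, and it is used adaptively in \cite{OMP} to lower the error probability. Derivation trees of bounded Strahler number are related to Newton's method in \cite{EKL}. Square-root exponents arise for recursions of sums and minima on hierarchical graphs in \cite{AC,CDDS}. Our treatment of non-local parity checks extends the pinning technique of \cite{CEGHR}.

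Section~\ref{sec:prelim} defines the ensembles and the models of delay, and Section~\ref{sec:main} states and discusses the results. They are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:summary} concludes. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, the BEC has erasure probability $p\in(0,1)$ and capacity $C=q=1-p$. Codewords are equiprobable. We identify a binary vector with its support and with the linear functional which it defines.

\subsection{Sparse-Graph Ensembles}

\begin{definition}[Sparse-graph ensemble]\label{def:ensemble}
Fix finitely many edge types and node types. A node type specifies whether a node is a check, a transmitted variable or a punctured variable, and how many sockets of each edge type it has. Let $n$ be the number of transmitted variables, and let the number of nodes of each type be asymptotic to a positive multiple of $n$. For each edge type, the variable sockets and the check sockets are equally many, and they are joined by an independent uniform matching. Afterwards, an expected number $o(n)$ of checks may be added, removed or changed in any way. The code is the projection, on the transmitted variables, of the space of solutions of the checks.
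\end{definition}

These are the multi-edge-type ensembles of \cite{RU}. They include LDPC ensembles with finite degree distributions and random lifts of any protograph, for example a spatially coupled one. The last step of the definition admits IRA and ARA ensembles. Indeed, an accumulator through randomly ordered nodes is obtained from a uniform permutation by opening and concatenating its cycles, whose expected number is $O(\log n)$. The degrees and the number of types may depend on $\eps$ arbitrarily.

\begin{definition}
An ensemble \emph{achieves a fraction $1-\eps$ of capacity} if the expected dimension of the code is at least $((1-\eps)C-o(1))n$, and the average bit erasure probability under bitwise maximum a posteriori (MAP) decoding tends to zero.
\end{definition}

This holds in particular if the design rate is at least $(1-\eps)C$ and message passing recovers all but $o(n)$ of the variables.

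\subsection{Recovery Sets and Derivation Trees}

\begin{definition}[Recovery set]
A \emph{recovery set} of a transmitted bit $v$ is a set of received bits, other than $v$, whose sum equals $v$ in every codeword. Let $\Pb(D)$ be the upper limit, as $n\to\infty$, of the expected fraction of transmitted bits which are erased and have no recovery set of size at most $D$.
\end{definition}

A \emph{derivation tree} of $v$ is a subtree of the Tanner graph, rooted at $v$, with the following form. The root has one child. The children of a check are all of its other neighbors. Every variable other than the root either has one child or is a received leaf. The leaves form a recovery set, but a recovery set need not arise in this way.

\subsection{Decoding Delay}\label{sec:delay}

A decoder outputs, for each transmitted bit, either its correct value or an erasure. It may be randomized and may depend arbitrarily on the graph. We use two models.

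In the \emph{circuit model}, the decoder inspects the erasure pattern at no cost. It then applies to the received bits a circuit of arbitrary two-input gates, of any size. The delay is the depth of the circuit.

In the \emph{PRAM model}, the decoder is a concurrent-read exclusive-write parallel random-access machine with any number of processors. It obeys the exclusive-write rule on all input words, and the delay is its worst-case running time.

Fix the erasure pattern and the random choices of a decoder with delay $\tau$. In the circuit model, each output depends on at most $2^\tau$ received bits. In the PRAM model, each output has a decision tree of depth $2^{O(\tau)}$. This follows from Nisan's theorem \cite{Nisan} that the optimal time for a Boolean function on such a machine is of the order of the logarithm of its decision-tree depth.

Suppose now that an erased bit has no recovery set of size at most $D$. By linearity, it is uniformly distributed given the values of any $D$ received bits, and hence given any leaf of a decision tree of depth $D$. Consequently,
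\begin{equation}\label{eq:delay}
\text{a decoder of delay $\tau$ has bit erasure probability at least $\Pb(D)$,}
\end{equation}
where $D=2^\tau$ in the circuit model and $D=2^{O(\tau)}$ in the PRAM model. A decoder which guesses the remaining bits has bit error probability at least $\Pb(D)/2$.

\section{Main Results}\label{sec:main}

\begin{theorem}{\bf[Lower bound on the size of recovery sets]}\label{thm:lower}
Let a sparse-graph ensemble achieve a fraction $1-\eps$ of the capacity of a BEC with erasure probability $p$. If $D\ge1$ and $\Pb(D)\le\Pb<p$, then
\begin{equation}\label{eq:main}
\log_2 D\;\ge\;\frac1{16}\Bigl(1-\frac{\Pb}{p}\Bigr)^{3/2}\sqrt{\frac p\eps}\;-\;1 .
\end{equation}
\end{theorem}

Combining this with \eqref{eq:delay} gives the following.

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:lower}, every decoder whose bit erasure probability is asymptotically at most $\Pb<p$ has delay $\Omega(\eps^{-1/2})$ in both models. The implied constant depends only on $p$ and $\Pb$.
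\end{corollary}

The next theorem shows that small recovery sets exist for ordinary LDPC ensembles, and that the order in \eqref{eq:main} is the correct one.

\begin{theorem}{\bf[Upper bounds on the size of recovery sets]}\label{thm:upper}
The following bounds hold for all $D\ge1$, even if only derivation trees are used as recovery sets.
\begin{itemize}
\item[(a)] Consider an LDPC ensemble with finite degree distributions, check degrees between $3$ and $a+1$, and message-passing threshold $p^*$. If $0<\eta\le1/a$ and $p\le(1-\eta)p^*$, then
\[
\Pb(D)\le 3a\,D^{-\kappa},\qquad \kappa=\frac q{10}\sqrt{\frac{p\eta}a}.
\]
\item[(b)] For all sufficiently small $\eps$, uniformly for $p$ in compact subsets of $(0,1)$, there is a check-regular LDPC ensemble of design rate at least $(1-\eps)C$ for which
\[
\Pb(D)\le 4\,D^{-\sqrt{\eps C}/133}.
\]
Its check degree is $O(\log(1/\eps))$ and its maximal variable degree is $O(1/\eps)$.
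\end{itemize}
\end{theorem}

Since $D$ bits can be added in depth $\lceil\log_2D\rceil$, the two theorems determine the optimal delay.

\begin{corollary}\label{cor:tight}
Fix $0<\Pb<p<1$. Among all sparse-graph ensembles which achieve a fraction $1-\eps$ of capacity, and all decoders in the circuit model, the least delay needed to reach bit erasure probability $\Pb$ is $\Theta(\eps^{-1/2})$.
\end{corollary}

Corollary~\ref{cor:tight} charges neither for finding the recovery sets nor for the size of the circuit. Either cost can be accounted for at the price of a polylogarithmic factor in the delay.

\begin{theorem}{\bf[Decoding by repeated graph reduction]}\label{thm:decoder}
Fix $0<\Pb<p<1$. For all sufficiently small $\eps$, there is an LDPC ensemble which achieves a fraction $1-\eps$ of capacity and on which bit erasure probability $\Pb$ is reached by each of the following randomized decoders:
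\begin{itemize}
\item[(a)] a PRAM with $n\,\eps^{-O(1)}$ processors and running time $O(\eps^{-1/2}\log^2(1/\eps))$, including all processing of the erasure pattern;
\item[(b)] a decoder in the circuit model with delay $O(\eps^{-1/2}\log(1/\eps))$ and $O(n\log(1/\eps))$ XOR gates.
\end{itemize}
\end{theorem}

\begin{discussion}{\bf[Comparison with message passing]}
The fraction of degree-2 variable nodes in the ensembles of Theorems~\ref{thm:upper}(b) and~\ref{thm:decoder} tends to $\frac12$. By \cite[Theorem~1]{SW}, flooding needs $\Omega(1/\eps)$ iterations on them for any fixed $\Pb<p/2$. The speed-up is therefore due to the decoder. In Theorem~\ref{thm:decoder}(b), it is obtained with the same order of operations on the received symbols as peeling. It is also not confined to specially designed codes. For the right-regular ensembles of \cite{Shokrollahi}, operated at a margin of order $\eps$ below their threshold, Theorem~\ref{thm:upper}(a) gives circuit delay $\eps^{-1/2}$ up to logarithmic factors.
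\end{discussion}

\begin{discussion}{\bf[The origin of the exponent]}
The following picture is not used in the proofs. Message passing follows a staircase between two transfer curves which enclose an area of order $\eps$. A step of height $h$ consumes an area of order $h^2$, so $l$ steps require $\eps\gtrsim1/l$. Contracting all residual checks of degree~2 solves the linearized check update, so the decoder moves along a tangent to the check curve. Such a step consumes an area of order $h^3$, and $s$ steps require only $\eps\gtrsim1/s^2$. Theorem~\ref{thm:lower} says that no other decoder, and no other arrangement of edge types or punctured bits, improves on this order.
\end{discussion}

\begin{discussion}{\bf[Scope of the lower bound]}
If $\Pb$ is measured on a fixed set of $\nu n$ transmitted bits, such as the systematic bits, the same proof gives \eqref{eq:main} with $\sqrt{\nu p/\eps}$ in place of $\sqrt{p/\eps}$. The restriction to random ensembles cannot be dropped. A direct sum of good linear codes of length $O(\eps^{-2})$ reaches a fixed $\Pb$ with recovery sets of that size, and hence with circuit delay $O(\log(1/\eps))$. Random sparse graphs are thus exponentially worse in this respect than short block codes.
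\end{discussion}

\section{Derivation of the Bounds on the Decoding Delay}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $D$ is an integer. Let $d$ be a constant such that, before the last step of Definition~\ref{def:ensemble}, the degrees are at most $d$ and there are at most $dn$ variables and $dn$ checks.

For a Tanner graph $G$, let $\cS(G)$ be its space of solutions, and let $k(G)$ be the number of its variables minus the number of its checks. Let $n(G)$ be the number of its transmitted variables. Define
\[
\red(G)=\dim\cS(G)-k(G),\qquad \Delta(G)=q\,n(G)-\E[\text{rank of the received bits}],
\]
where the expectation is over the erasure pattern. Thus $\red(G)$ counts redundant checks, and $\Delta(G)$ is the expected number of independent linear relations among the received bits. The rank of the received bits is at least the dimension of the code minus the number of bits left erased by MAP decoding. Hence a graph drawn from the ensemble satisfies
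\begin{equation}\label{eq:deficit}
\E\Delta\le(\eps q+o(1))n .
\end{equation}

A small recovery set may be a sum of a great many checks. The first lemma removes this possibility at a negligible cost in rate.

\begin{lemma}\label{lem:local}
Fix $D$ and $0<\gamma<\frac14$. There are an integer $J$ and a random Tanner graph $G'$ on a subset of the variables, independent of the erasure pattern, with the following properties. Here $n_0=n-n(G')$.
\begin{itemize}
\item[(i)] The degrees of $G'$ are at most $d$, and its checks have degree at least $2$. For each fixed radius, the expected number of nodes whose neighborhood is not a tree is $o(n)$.
\item[(ii)] $\E[qn_0+\Delta(G')+\red(G')]\le(\eps q+2d\gamma+o(1))n$.
\item[(iii)] The expected number of transmitted variables of $G'$ which have a recovery set of size at most $D$ in the original code, but no derivation tree in $G'$ with at most $D$ leaves and $J$ checks, is at most $(2\gamma+o(1))n$.
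\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~I.
\end{proof}

Fix a realization of $G'$ and discard its isolated variables. This changes neither $\Delta$ nor $\red$. We pass to a normal realization $\Gamma$ \cite{Forney}, in which bits are carried by edges. Each variable $v$ receives one more edge, which ends in a \emph{terminal}. A variable of degree $j$ is then replaced by a tree of $j-1$ \emph{equality nodes}, and a check of degree $j$ by a tree of $j-2$ \emph{parity nodes}. All of these nodes have degree $3$. Counting them gives
\begin{equation}\label{eq:count}
\#\text{parity nodes}-\#\text{equality nodes}+\#\text{terminals}=2k(G').
\end{equation}
Put $q_v=q$ if $v$ is transmitted, and $q_v=0$ if it is punctured.

We send messages with values in $\{0,1,\ldots,\infty\}$ along the directed edges of $\Gamma$. A terminal sends $0$ if its bit is received, and $\infty$ otherwise. A node of degree $3$ with inputs $T_1,T_2,T_3$ sends on edge $i$ the message
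\begin{equation}\label{eq:rule}
T_i'=\begin{cases}\min(T_j,T_k)&\text{at an equality node},\\
\max(T_j,T_k)+\mathbf 1\{T_j=T_k\}&\text{at a parity node},\end{cases}
\end{equation}
where $\{i,j,k\}=\{1,2,3\}$. Start with all messages infinite, and let $T_e^{(r)}$ be the message on $e$ after $r$ parallel updates. The rules are monotone, so $T_e^{(r)}$ is non-increasing in $r$.

Write $T_v^{(r)}$ for the message which enters the terminal of $v$. A parity node increases the larger of its two inputs only when they are equal. By induction along a derivation tree, the value $2^T$ is therefore eventually at most the number of leaves. Hence there is $r_0=r_0(J,d)\ge1$ such that a derivation tree as in Lemma~\ref{lem:local}(iii) gives
\begin{equation}\label{eq:strahler}
T_v^{(r)}\le s:=\lfloor\log_2D\rfloor\qquad\text{for all }r\ge r_0 .
\end{equation}

For a law $\mu$ on $\{0,1,\ldots,\infty\}$ and a finite $t\ge0$, let $\ell(t)$, $\alpha(t)$ and $g(t)$ be the probabilities of being less than, equal to and greater than $t$. Set
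\[
u=\alpha+g,\qquad w=\ell g,\qquad I=\alpha^2/u\quad(0/0=0).
\]
Subscripts and primes indicate the law to which these quantities refer. Define the \emph{waste} of a node, in terms of the laws of its inputs, by
\begin{equation}\label{eq:waste}
\omega=\begin{cases}
\sum_t\bigl[2\alpha_1(t)\alpha_2(t)\alpha_3(t)+\sum_i\alpha_i(t)\alpha_j(t-1)\alpha_k(t-1)\bigr]&\text{at a parity node},\\
\sum_t\alpha_1(t)\alpha_2(t)\alpha_3(t)&\text{at an equality node},\\
q_v\,\alpha(0)&\text{at the terminal of }v,
\end{cases}
\end{equation}
where $\alpha(-1)=0$.

We use two antisymmetric functions of a pair of laws. The first is $\Phi_0(\mu,\mu')=\E\sgn(T'-T)$, where $T\sim\mu$ and $T'\sim\mu'$ are independent and $\sgn(\infty-\infty)=0$. The second is
\[
\Psi=\Phi_{\alpha^3,w}+3\,\Phi_{\alpha^2,\alpha}+17\,\Phi_{I,\alpha},\qquad
\Phi_{\phi,\psi}(\mu,\mu')=\sum_t\bigl[\phi(t)\psi'(t)-\phi'(t)\psi(t)\bigr].
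\]
The \emph{flux} of such a function at a node is the sum, over the edges of the node, of its value at (incoming law, outgoing law). In the next two lemmas, the inputs of a node are independent of each other and, at a terminal, of its channel. The outputs are given by the update rules.

\begin{lemma}\label{lem:area}
Let $b$ be the probability that all messages which enter or leave the node are infinite. The flux of $\Phi_0$ equals $1+\omega-b$ at a parity node, $-1+\omega+b$ at an equality node, and $1-2q_v+\omega-b$ at the terminal of $v$.
\end{lemma}
\begin{proof}
The input and output on an edge are independent, so the flux is $\E\sum_i\sgn(T_i'-T_i)$.

At a parity node, the sum is $0$ if all inputs are infinite. It is $3$ if the inputs are $(t,t,t)$, and $2$ if they are $(t,t,t+1)$ in some order, with $t$ finite. In all other cases it is $1$: the signs are $+,+,-$ if the largest input is unique, and $+,0,0$ if it occurs twice.

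At an equality node, the sum is $0$ if all inputs are equal, and $-1$ otherwise. At a terminal, the flux is $(1-q_v)\Pr(T<\infty)-q_v\Pr(T>0)$.
\end{proof}

\begin{lemma}\label{lem:cubic}
The flux of $\Psi$ is at least $-120\,\omega$ at a parity or equality node. At the terminal of $v$, it is at least $q_v(1-q_v)\sum_t\alpha(t)^3-120\,\omega$.
\end{lemma}
\begin{proof}
See Appendix~II.
\end{proof}

We apply these lemmas at a step where the messages are nearly stationary. A finite value of $T_e^{(r)}$ is smaller than $r$. A message which first becomes finite at step $r^*$ therefore changes at most $r^*$ times, and never before that step. Thus
\[
\sum_{r\ge1}\frac1r\Pr\bigl(T_e^{(r)}\ne T_e^{(r-1)}\bigr)\le1 .
\]
The harmonic series diverges and $\Gamma$ has $O(n)$ edges. Hence there is a constant $r_1$ such that, for each $G'$, some $r\in[r_0,r_1]$ satisfies
\[
\sum_e\Pr\bigl(T_e^{(r)}\ne T_e^{(r+1)}\bigr)\le\gamma n .
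\]
Fix this $r$. Let $\zeta$ be $\gamma n$ plus the number of nodes of $\Gamma$ whose neighborhood of radius $r_1+1$ is not a tree. Assign to each directed edge the law of $T_e^{(r)}$. By antisymmetry, the fluxes of $\Phi_0$ sum to zero over all nodes, and so do those of $\Psi$.

At a node whose neighborhood is a tree, the inputs are independent, and the update rules produce the messages of step $r+1$. The functions $\Phi_0$ and $\Psi$ are bounded and Lipschitz in total variation, with absolute constants. For $\Phi_{I,\alpha}$, this follows because $\sum_t\alpha\le1$, $\sum_tI\le1$, and $\alpha^2/u$ is Lipschitz on $0\le\alpha\le u$. So Lemmas~\ref{lem:area} and~\ref{lem:cubic} may be summed over all nodes with a total error $O(\zeta)$, where the implied constant is absolute.

Let $\mathcal W$ be the total waste, and put $\alpha_v(t)=\Pr(T_v^{(r)}=t)$. Using \eqref{eq:count}, we obtain
\begin{align}
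pq\sum_{v\text{ transmitted}}\ \sum_t\alpha_v(t)^3&\le120\,\mathcal W+O(\zeta),\label{eq:sumcubic}\\
\mathcal W&=2q\,n(G')-2k(G')+\mathcal B+O(\zeta),\label{eq:sumarea}
\end{align}
where $\mathcal B$ is the sum of $b$ over parity nodes and terminals, minus its sum over equality nodes.

To bound $\mathcal B$, let $U$ be the set of edges on which both messages are infinite. Consider a node whose outputs do not change at step $r+1$. If it is a parity node, it has $0$, $2$ or $3$ edges in $U$. If it is an equality node, it has $0$ or $3$. The assignments supported on $U$ have $|U|$ unknowns. They are subject to one equation for each parity node meeting $U$, and two for each equality node meeting $U$.

Charge half of each unknown to each end of its edge. A terminal meeting $U$ then contributes $\frac12$ to the number of unknowns minus equations. A parity node with three edges in $U$ contributes $\frac12$, an equality node meeting $U$ contributes $-\frac12$, and the other nodes contribute $0$. The resulting solutions vanish on all received bits. The space of all such solutions has expected dimension $\dim\cS(G')-q\,n(G')+\Delta(G')$. Therefore
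\[
\mathcal B\le2\bigl(\dim\cS(G')-q\,n(G')+\Delta(G')\bigr)+O(\zeta),
\]
and \eqref{eq:sumarea} gives
\begin{equation}\label{eq:wastebound}
\mathcal W\le2\bigl(\Delta(G')+\red(G')\bigr)+O(\zeta).
\end{equation}

Set $\alpha_v(t)=\mathbf 1\{t=0\}$ for the $n_0$ transmitted variables which Lemma~\ref{lem:local} removed, and $\alpha_v\equiv0$ for the isolated ones. Combining \eqref{eq:sumcubic}, \eqref{eq:wastebound} and Lemma~\ref{lem:local}(i), (ii) gives
\[
pq\;\E\sum_v\sum_t\alpha_v(t)^3\le\bigl(240\,\eps q+O(d\gamma)+o(1)\bigr)n ,
\]
where $v$ ranges over all $n$ transmitted variables.

The recovery sets of a bit do not depend on whether that bit is erased. So the expected fraction of bits with a recovery set of size at most $D$ is at least $h-o(1)$, where $h=1-\Pb/p$. By Lemma~\ref{lem:local}(iii) and \eqref{eq:strahler},
\[
\E\sum_v\sum_{t=0}^s\alpha_v(t)\ge(h-2\gamma-o(1))n .
\]
Apply H\"older's inequality to these $n(s+1)$ terms, and let $n\to\infty$ and then $\gamma\to0$. This gives
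\[
\frac{pq\,h^3}{(s+1)^2}\le240\,\eps q .
\]
Since $\sqrt{240}<16$, inequality \eqref{eq:main} follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\lambda(x)=\sum_i\lambda_ix^{i-1}$ and $\rho(x)=\sum_i\rho_ix^{i-1}$ be the degree distributions from the edge perspective. We compare the size of the smallest derivation tree with a heavy-tailed random variable.

\begin{lemma}\label{lem:compare}
Suppose that all check degrees are at least $3$. Let $Z,Z_1,Z_2,\ldots$ be i.i.d.\ and at least $1$, and put $y(u)=\sum_j\rho_{j+1}\Pr(Z_1+\cdots+Z_j>u)$. If
\begin{equation}\label{eq:super}
p\lambda(y(u))\le\Pr(Z>u)\qquad\text{for all }u\ge1,
\end{equation}
then the asymptotic probability that a bit has no derivation tree with at most $D$ leaves is at most $y(D)$.
\end{lemma}
\begin{proof}
Such a tree has bounded depth, so we may work on the limiting computation tree \cite{RU}. Let $X$ and $Y$ be the least numbers of leaves which determine a variable-to-check and a check-to-variable message, respectively. Then $Y$ is a sum of $j\ge2$ independent copies of $X$ with probability $\rho_{j+1}$. Also, $\Pr(X>u)=p\lambda(\Pr(Y>u))$ for $u\ge1$.

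The inequality $\Pr(X>u)\le\Pr(Z>u)$ is trivial for $u<1$. Suppose that it holds for $u<m$, and let $u<m+1$. Whether a sum of at least two terms, each at least $1$, exceeds $u$ depends only on the laws of the terms on $[1,u-1]$. Hence $\Pr(Y>u)\le y(u)$, and \eqref{eq:super} completes the induction. Finally, each bit has at least one incoming message.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $V,V_1,\ldots,V_j$ be i.i.d.\ in $[0,1]$. If $j\,\E V\le2\beta$, and $j\Pr(V>1-r)\le2\beta r$ for $0\le r\le\frac12$, then $\Pr(V_1+\cdots+V_j>1)\le12\beta^2$.
\end{lemma}
\begin{proof}
Let $S=\sum_iV_i$. Conditioning on $S-V_i$ shows that
\[
\sum_i\Pr\bigl(S>1,\ S-V_i\le\tfrac12\bigr)\le2\beta\,\E S\le4\beta^2.
\]
If $S>1$ and $S-V_i>\frac12$ for all $i$, then $\sum_iV_i(S-V_i)>\frac12$. The last sum has mean at most $4\beta^2$, so this event has probability at most $8\beta^2$.
\end{proof}

\emph{Part (a).} Let $Z=1$ with probability $q$, and let $\Pr(Z>u)=p(\kappa u)^{-\kappa}$ for $u\ge1/\kappa$. For $u<1/\kappa$, both \eqref{eq:super} and the claimed bound at $D=u$ are trivial.

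Let $u\ge1/\kappa$ and $x=\Pr(Z>u)$. Then $1/u\le\kappa x/p$, so
\[
\frac{\E[Z;\,Z\le u]}u\le\frac1u+\frac{\kappa x}{1-\kappa}\le\frac{3\kappa x}p .
\]
The density of $Z$ on $[u/2,u]$ is at most $4\kappa x/u$, and $\Pr(Z\le u)\ge q$. Lemma~\ref{lem:sum} therefore applies to the law of $Z/u$ given $Z\le u$, with $\beta=2j\kappa x/(pq)$. For $j\le a$ we have $12\beta^2\le j\eta x/2$ and $j\eta x\le1$. It follows that
\[
\Pr(Z_1+\cdots+Z_j\le u)\ge(1-x)^j\Bigl(1-\frac{j\eta x}2\Bigr)\ge(1-x)^j(1-\eta x)^j\ge\Bigl(1-\frac x{1-\eta}\Bigr)^j .
\]
Hence $y(u)\le1-\rho(1-x/(1-\eta))$. The threshold condition states that $p^*\lambda(1-\rho(1-z))\le z$ on $[0,1]$, and it now gives \eqref{eq:super}. Finally, $y(D)\le2a(\kappa D)^{-\kappa}\le3aD^{-\kappa}$.

\emph{Part (b).} Put $\eta=\eps q/10$ and $\kappa=\sqrt\eta/42$. All of the following statements hold for sufficiently small $\eta$. Choose the integer $a\ge8$ with $q\eta<q^a\le\eta$, and let $\rho(x)=x^a$. As in \cite{Shokrollahi}, we start from the series
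\[
\psi(y)=1-(1-y)^{1/a}=\sum_{j\ge1}\psi_jy^j .
\]
Its coefficients satisfy $0<\psi_j\le1/(aj)$. Bernoulli's inequality and the bound $1-z\le e^{-z}$ give
\begin{equation}\label{eq:tail}
(4M)^{-1/a}\le\sum_{j>M}\psi_j=\prod_{i=1}^M\Bigl(1-\frac1{ai}\Bigr)\le M^{-1/a}.
\end{equation}

Let $M$ be the least integer with $\sum_{j\le M}\psi_j(1-\eta j^{2/3})\ge p$. At $M_0=\lceil2/(q\eta)\rceil$, the tail in \eqref{eq:tail} is at most $q2^{-1/a}\le q-q/(2a)$, whereas $\eta\sum_{j\le M_0}\psi_jj^{2/3}=O(\eta^{1/3})/a$. So $M\le M_0$. The lower bound in \eqref{eq:tail} gives $M\ge1/(4\eta)$. Note also that $\eta j^{2/3}\le1$ for $j\le2M_0$.

Define $p\lambda(y)=\sum_{j\le M}\psi_j(1-\eta j^{2/3})y^j$, with the last coefficient lowered so that $\lambda(1)=1$. Let $\chi=\psi-p\lambda$. Then
\[
\int_0^1\chi\le\frac\eta a\sum_{j\ge1}j^{-4/3}+\frac1{aM}\le\frac{8\eta}a .
\]
Since $\int_0^1\psi=\int_0^1\rho=1/(a+1)$, the design rate is at least
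\[
1-\frac p{1-9\eta}\ge q-10\eta=(1-\eps)C.
\]

We need a lower bound on $\chi$. Under the weights $j\psi_jy^j$, the index $j$ has mean $1+y\psi''(y)/\psi'(y)\le1/(1-y)$. So at least half of the total weight $y\psi'(y)$ lies on $j\le2/(1-y)$. If $1-y\ge q\eta/2$, these indices are at most $2M_0$, and the corresponding coefficients of $\chi$ are at least $\eta j^{2/3}\psi_j$. Therefore
\begin{equation}\label{eq:margin}
\chi(y)\ge\frac\eta3\,(1-y)^{1/3}\,y\,\psi'(y)\qquad\text{if }1-y\ge q\eta/2 .
\end{equation}

For $u\ge1$, write $f=1-u^{-\kappa}$. Define $Z^*$ and $Z$ by
\[
\Pr(Z^*\le u)=f^{3/a},\qquad \Pr(Z\le u)=\max(q,f^{3/a}).
\]
If $f^3\le q^a$, then both \eqref{eq:super} and the claimed bound at $D=u$ are trivial. Otherwise $f>(q\eta)^{1/3}$, and so $\ln u\ge f/\kappa=\Omega(\eta^{-1/6})$. Set $\beta=3\kappa/(u^{\kappa/2}-1)$. Then
\[
a/\sqrt u\le\beta,\qquad \beta^2\le36\kappa^2(1-f)/f^2 .
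\]
Given $Z^*\le u$, the density of $Z^*/u$ at $z\ge u^{-1/2}$ is at most $\beta/(az)$. So Lemma~\ref{lem:sum} applies with $j=a$. As $Z^*$ stochastically dominates $Z$, we get
\[
y(u)\le1-f^3(1-12\beta^2)\le\bar y:=1-f^3+\frac\eta4f(1-f).
\]
Here $1-\bar y\ge f^3/2\ge q\eta/2$ and $\bar y\ge1-f$. By the convexity of $\psi$ and by \eqref{eq:margin},
\[
p\lambda(\bar y)\le\psi(1-f^3)+\psi'(\bar y)\Bigl[\frac\eta4f(1-f)-\frac\eta3(1-\bar y)^{1/3}\bar y\Bigr]\le\psi(1-f^3)=\Pr(Z>u),
\]
where we used $2^{-1/3}>\frac34$. This is \eqref{eq:super}. Moreover, $\bar y\le4(1-f)=4u^{-\kappa}$ and $\kappa\ge\sqrt{\eps C}/133$, which proves the bound. Letting $D\to\infty$ shows that message passing succeeds, so the ensemble achieves a fraction $1-\eps$ of capacity. \qed

\subsection{Proof of Theorem~\ref{thm:decoder}}

Use the ensemble of Theorem~\ref{thm:upper}(b) for the capacity $(1-\eps/2)q$ and the gap $\eps/2$. Its design rate is at least $(1-\eps)C$. Choose $D=\exp(O(\eps^{-1/2}))$ so that the bound in that theorem is at most $\Pb/2$. Set
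\[
s=\lceil\log_2D\rceil,\qquad \vartheta=\frac{\eps q}{2s},\qquad
\Lambda=\bigl\lceil\vartheta^{-1}\ln(4Ds/\Pb)\bigr\rceil=\eps^{-O(1)} .
\]

The decoder withholds each received bit independently with probability $\eps/2$, and assigns to it a uniform release round in $\{1,\ldots,s\}$. The other received bits are initially resolved. They form the output of the channel for which the ensemble was designed. Round $t=1,\ldots,s$ has three steps.
\begin{enumerate}
\item Form a graph on the unresolved variables, with an edge for each check which has exactly two unresolved neighbors. The sum of any two variables in the same component is determined by the resolved bits.
\item For each unresolved $v$, form a list $L(v)\ni v$ inside its component. The list either is the whole component or has at least $\Lambda$ members.
\item Release the bits of round $t$. Call an unresolved variable an \emph{anchor} if it has just been released, or if it is the only unresolved neighbor of some check. Resolve every $v$ whose list contains an anchor.
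\end{enumerate}

Say that a round \emph{fails} at $v$ if $|L(v)|\ge\Lambda$ and no member of $L(v)$ is released in that round. Condition on the initially resolved set and on the earlier releases. The lists are then determined, and the unresolved variables are released independently, each with probability at least $\vartheta$. A derivation tree with at most $D$ initially resolved leaves has at most $2D$ variables. The probability that some round fails at one of them is at most $2Dse^{-\vartheta\Lambda}\le\Pb/2$.

Suppose that there is no such failure. We claim that each variable of the tree whose subtree has fewer than $2^{t+1}$ leaves is resolved after round $t$. For $t=0$, such a variable is a leaf.

For $t\ge1$, consider such a variable $v$ which is still unresolved. At most one child of its child check has $2^t$ or more leaves. By induction, the other children are resolved. If all of them are resolved, then $v$ is an anchor. Otherwise the check is an edge of the graph in step~1, and we repeat the argument at the unresolved child. So the component of $v$ contains an anchor. The list $L(v)$ either is this component or contains a released bit, and thus $v$ is resolved. This proves the claim, and the bit erasure probability after $s$ rounds is at most $\Pb$.

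\emph{Part (a).} We compute the lists by truncated doubling, as in \cite{ASSWZ}. Each entry $v'$ of $L(v)$ is stored with the sum of the bits $v$ and $v'$. Start from $v$ and its neighbors, and repeatedly replace $L(v)$ by $\bigcup_{v'\in L(v)}L(v')$. Always truncate to $\Lambda$ entries, keeping $v$.

After $i$ steps, $L(v)$ either has $\Lambda$ entries or is the ball of radius $2^i$ about $v$. So $\lceil\log_2\Lambda\rceil$ steps suffice. Each step sorts at most $\Lambda^2$ entries per variable, which takes time $O(\log\Lambda)$ with $\Lambda^{O(1)}$ processors. Since the degrees are $O(1/\eps)$, the other operations of a round take time $O(\log(1/\eps))$. The total time is $O(s\log^2(1/\eps))$.

\emph{Part (b).} Take $L(v)$ to be the ball of radius $\Lambda$. The $m$ variables resolved in a round then form a breadth-first forest of height at most $\Lambda$, rooted at the anchors. Each of them equals its parent (zero for a root) plus an offset. An offset is either a released bit or the sum of the resolved neighbors of one check. No check is used twice, so all the offsets together cost at most one gate per edge of the Tanner graph. They add depth $O(\log a)$ per round.

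It remains to add the offsets along the paths to the roots. Let $c=\lceil\log_2(\Lambda+1)\rceil$. Mark the levels in the least populated residue class modulo $c$, so that at most $m/c$ nodes are marked. First compute at each node, from the top down, the sum of the offsets below its nearest marked proper ancestor. Then perform $c$ steps of pointer doubling on the marked nodes, and finish with one addition per node. This takes at most $3m$ gates and depth $O(\log\Lambda)$. The Tanner graph has $O(n\log(1/\eps))$ edges, and the claim follows. \qed

\section{Summary and Conclusions}\label{sec:summary}

The number of message-passing iterations overstates the delay which a sparse-graph code imposes near the capacity of the BEC. For random ensembles with bounded degrees, the best possible delay in the circuit model is of order $\eps^{-1/2}$. Punctured bits, spatial coupling and the removal of degree-2 nodes cannot lower this order. Table~\ref{tab:summary} collects the bounds.

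\begin{table}[hbt]
\centering
\begin{tabular}{|l|c|c|}\hline
Decoder & Lower bound & Achievable with LDPC codes\\ \hline\hline
Flooding message passing & $\Omega(\eps^{-1})$ \cite{SW} & not studied here\\ \hline
Any circuit & $\Omega(\eps^{-1/2})$ & $O(\eps^{-1/2})$\\ \hline
Circuit of size $O(n\log\frac1\eps)$ & $\Omega(\eps^{-1/2})$ & $O(\eps^{-1/2}\log\frac1\eps)$\\ \hline
PRAM & $\Omega(\eps^{-1/2})$ & $O(\eps^{-1/2}\log^2\frac1\eps)$\\ \hline
\end{tabular}
\caption{Asymptotic delay for a small fixed bit erasure probability. The first row assumes a non-vanishing fraction of degree-2 variable nodes. The other lower bounds hold for all ensembles of Definition~\ref{def:ensemble}.}
\label{tab:summary}
\end{table}

Several questions remain open. The logarithmic gap in the PRAM model is not closed, and we have not optimized the number of processors. The fast decoders rely on random access or on a circuit chosen for the erasure pattern, and no speed-up is claimed for fixed wiring. The lower bound does not cover machines with concurrent writes, or constituent codes whose Tanner graphs have short cycles. Finally, our proofs use the fact that a bit is either known or erased. It would be interesting to find the optimal exponent for other symmetric channels.

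\section*{Appendix I: Proof of Lemma~\ref{lem:local}}

Let $G$ and $\widetilde G$ be the graph before and after the last step of Definition~\ref{def:ensemble}. Give the variables independent uniform labels in $[0,1]$, and let $B_\theta$ be the set of variables with label at most $\theta$. Choose $\theta$ uniformly in $[\gamma,2\gamma]$, and put $B=B_\theta$. Obtain $G_1$ from $G$ by deleting each check independently with a small probability $\eta>0$, to be fixed below. Obtain $G_2$ from $G_1$ in the same way.

For a set $A$ of variables, $\F^A$ denotes the space of vectors supported on $A$. A \emph{relation} of $(K,A)$ is a vector in the sum of $\F^A$ and the row space of the graph $K$. Equivalently, it is a functional which vanishes on all solutions of $K$ that are zero on $A$.

Let $F\supseteq B$ be the set of variables $v$ for which $\{v\}$ is a relation of $(G_1,B)$. Let $\mathcal X$ be the set of checks of $G_1$ whose row is not in the span of $\F^F$ and the other rows of $G_1$. Let $\mathcal Y$ be the set of checks of $G_1$ which are not in $\mathcal X$ and have a neighbor outside $F$.

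\subsection*{I.A\quad Short relations survive the deletions}

\begin{lemma}\label{lem:survive}
Let $U$ be a subspace, and let $\mathcal R$ be a family of vectors of weight at most $m$ whose span has dimension at most $k$ modulo $U$. Let $B$ contain each coordinate independently with probability $\theta\ge\gamma$. Then there is a random set $Q$, with $\E|Q|\le K(m,\gamma)\,k$, such that every $r\in\mathcal R$ has a subset $r^\circ\in U+\F^B$ with $r\setminus Q\subseteq r^\circ$. The constant $K(m,\gamma)$ depends on nothing else.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Repeatedly choose a vector $r\in\mathcal R$ which is disjoint from all those chosen before, and which is not in the span of $U$ and the earlier successes. Reveal $B$ on $r$, and call $r$ a success if $r\subseteq B$. Each choice succeeds with probability at least $\gamma^m$, and there are at most $k$ successes. So the revealed set $Q_1$ has expected size at most $m\gamma^{-m}k$.

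When the process stops, every vector of $\mathcal R$ which avoids $Q_1$ lies in $U+\F^B$. For the other vectors, $r\setminus Q_1$ has weight at most $m-1$ and is supported on unrevealed coordinates. These restricted vectors span a space of dimension at most $k+|Q_1|$ modulo $U$. Apply the induction hypothesis to them, and add the resulting set to $Q_1$.
\end{proof}

\subsection*{I.B\quad Few checks are exceptional}

\begin{lemma}\label{lem:pin}
For fixed $\gamma$ and $\eta$, we have $\E|\mathcal Y|=o(n)$.
\end{lemma}
\begin{proof}
Fix a check $c$, and condition on $c\in G_1$ and on the graph $G^-=G_1-c$. The sockets of $c$ are matched to uniformly chosen free sockets of the appropriate types. With probability $1-o(1)$, the deletions have freed $\Omega(n)$ sockets of each type. Up to $o(1)$ in total variation, the neighbors $v_1,\ldots,v_j$ of $c$ are therefore independent, and each takes any given value with probability $O(1/n)$. They are independent of the labels and of $\theta$.

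Write $x_v$ for the coordinate functional of $v$, and let $\equiv$ denote equality modulo the relations of $(G^-,B_\theta)$. Put $h=\sum_ix_{v_i}$. A variable $v$ lies in $F$ exactly when $x_v\equiv0$ or $x_v\equiv h$. If $c\notin\mathcal X$, then $h$ is equivalent to a sum of variables in $F$, so it is equivalent to zero or to a single variable. Thus $c\in\mathcal Y$ implies the following event for some $i$, where $v=v_i$ and $z=\sum_{i'\ne i}x_{v_{i'}}$:
\begin{equation}\label{eq:event}
x_v\not\equiv0,\qquad z\not\equiv0,\qquad x_v+z\text{ is equivalent to zero or to a variable}.
\end{equation}

Partition the variables into classes under $\equiv$, and let $\delta=n^{-0.1}$. If the class of $v$ has more than $\sqrt n$ members, then $B_{\theta+\delta}$ meets it with probability $1-o(1)$. In that case $x_v$ is a relation of $(G^-,B_{\theta+\delta})$.

Now let $A$ be the set of variables which lie in classes of size at most $\sqrt n$ and satisfy \eqref{eq:event} in place of $v$. This set is determined by $G^-$, $B_\theta$ and $z$. If $|A|\le n^{0.9}$, then $v\in A$ with probability $o(1)$. Otherwise $A$ meets at least $n^{0.4}$ classes. Addition of $z\not\equiv0$ is an involution without fixed points. So there are at least $(n^{0.4}-1)/2$ disjoint pairs of variables whose sum is equivalent to $z$. With probability $1-o(1)$, one of these pairs is contained in $B_{\theta+\delta}$, and then $z$ is a relation of $(G^-,B_{\theta+\delta})$.

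Hence, outside an event of probability $o(1)$, \eqref{eq:event} implies that $x_v$ or $z$ first becomes a relation at a level in $(\theta,\theta+\delta]$. These two levels are independent of $\theta$, so this has probability at most $2\delta/\gamma=o(1)$.
\end{proof}

\subsection*{I.C\quad Construction of $G'$}

Delete from $G_1$ the variables in $F$ and all neighbors of checks in $\mathcal Y$. Then repeatedly delete any variable which is the only remaining neighbor of a check. Finally, delete the checks with no remaining neighbor. The result is $G'$. All of its checks belong to $\mathcal X$. It is a subgraph of the locally tree-like graph $G$, so (i) holds.

The solutions of $G'$, padded with zeros, are the solutions of $G_1$ which vanish on $B$ and on the neighbors of $\mathcal Y$. This system is obtained from $\widetilde G$ by removing some constraints and adding, in expectation, at most $2d\gamma n+o(n)$ others. Removing a constraint cannot increase the number of independent relations among the received bits, and adding one increases it by at most one. So \eqref{eq:deficit} gives
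\[
\E[qn_0+\Delta(G')]\le(\eps q+2d\gamma+o(1))n .
\]

Let $N$ be the number of variables of $G$. The rows in $\mathcal X$ are independent modulo $\F^F$, so $\dim\cS(G')\le N-|F|-|\mathcal X|$. In the repeated deletion, each variable removed takes a check of $\mathcal X$ with it. Hence $k(G')\ge N-|F|-|\mathcal X|-d|\mathcal Y|$. It follows that $\red(G')\le d|\mathcal Y|$, and Lemma~\ref{lem:pin} proves (ii).

To prove (iii), apply Lemma~\ref{lem:survive} with $U$ the row space of $G_2$, and with $\mathcal R$ the relations of $(\widetilde G,\emptyset)$ of weight at most $D+1$. The expected dimension of $\mathcal R$ modulo $U$ is at most $2d\eta n+o(n)$. Choose $\eta$ so small that $\E|Q|\le(\gamma+o(1))n$. Then choose $J$ with $2^{D+1}(1-\eta)^J\le\gamma$.

For each $v$ with a recovery set of size at most $D$, let $r_v$ consist of $v$ and one such set, chosen as a function of $\widetilde G$ and the erasure pattern. If $v\notin Q$, then some subset $r^\circ$ of $r_v$ contains $v$ and is a relation of $(G_2,B)$.

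By the definition of $\mathcal X$, all representations of a given relation of $(G_1,B)$ use the same checks from $\mathcal X$. If there are more than $J$ of these, the relation remains valid for $(G_2,B)$ with probability at most $(1-\eta)^J$. Take a union bound over the subsets of $r_v$. Outside a further event of probability $\gamma$, the restriction of $r^\circ$ to $G'$ is the sum of a set $\mathcal A$ of at most $J$ checks of $G'$.

Suppose that $v$ belongs to $G'$ and that its neighborhood of radius $2J+2$ is a tree. The latter condition excludes an expected number $o(n)$ of variables. Since $v\in r^\circ$, some check of $\mathcal A$ is adjacent to $v$, and we make it the child of $v$. Consider any child of a check selected so far. If it belongs to $r^\circ$, it is received, and we make it a leaf. Otherwise it is adjacent to an even number of checks of $\mathcal A$, and we select a second one as its child. This produces a derivation tree with at most $J$ checks, whose leaves lie in $r^\circ\setminus\{v\}$. Thus (iii) holds. \qed

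\section*{Appendix II: Proof of Lemma~\ref{lem:cubic}}

At a terminal, the outgoing law is supported on $\{0,\infty\}$. So the flux of $\Phi_{\alpha^3,w}$ is $q_v(1-q_v)\sum_{t\ge1}\alpha(t)^3$. The other two fluxes are each at least $-q_v^2\alpha(0)\ge-\omega$. Since also $q_v(1-q_v)\alpha(0)^3\le\omega$, the claim holds there.

Consider a node of degree $3$. We omit the argument $t$, and a hat denotes evaluation at $t-1$, with value zero when $t=0$. For $\{i,j,k\}=\{1,2,3\}$, define
\[
\begin{array}{lllll}
\text{parity node:}& m_i=\ell_i,&\sigma_i=\hat\alpha_j\hat\alpha_k,&Q_i=\hat\alpha_j\hat I_k+\hat\alpha_k\hat I_j,&\nu=2,\\[2pt]
\text{equality node:}& m_i=g_i,&\sigma_i=0,&Q_i=0,&\nu=1.
\end{array}
\]
We shall prove the following five estimates:
\begin{align}
\alpha_i'&\ge m_k\alpha_j+m_j\alpha_k,\label{eq:e1}\\
w_i'&\ge m_k^2w_j+m_j^2w_k-\sigma_i,\label{eq:e2}\\
(\alpha_i')^2&\le m_k^2\alpha_j^2+m_j^2\alpha_k^2+2\alpha_j\alpha_k+2\sigma_i,\label{eq:e3}\\
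I_i'&\le m_k^\nu I_j+m_j^\nu I_k+2\alpha_j\alpha_k+\sigma_i,\label{eq:e4}\\
(\alpha_i')^3&\le m_k^2\alpha_j^3+m_j^2\alpha_k^3+3\alpha_j\alpha_k(\alpha_j+\alpha_k)+17Q_i.\label{eq:e5}
\end{align}
Write $x=m_k\alpha_j$ and $y=m_j\alpha_k$, and note that $\alpha^2\le I\le\alpha$.

\subsection*{II.A\quad Equality nodes}

Here $\alpha_i'=x+y+z$ with $z=\alpha_j\alpha_k$, which gives \eqref{eq:e1}. Also $g_i'=g_jg_k$ and $\ell_i'\ge\ell_jg_k+g_j\ell_k$, which give \eqref{eq:e2}. Expanding the square yields
\[
(\alpha_i')^2\le x^2+y^2+2\alpha_j\alpha_ku_ju_k .
\]
This implies \eqref{eq:e3}. Dividing it by $u_i'=u_ju_k$ gives \eqref{eq:e4}. Finally,
\[
(x+y+z)^3\le x^3+y^3+3(x+z)(y+z)(x+y+z).
\]
Since $x+z\le\alpha_j$ and $y+z\le\alpha_k$, this gives \eqref{eq:e5}.

\subsection*{II.B\quad Parity nodes}

Write $\sigma=\sigma_i$. Here
\[
\alpha_i'=x+y+\sigma\le1,\qquad \ell_i'=\ell_j\ell_k-\sigma,\qquad g_i'\ge\ell_kg_j+\ell_jg_k .
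\]
These relations give \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}.

For \eqref{eq:e4}, let $e=1-\ell_j\ell_k$, so that $u_i'=e+\sigma$. The case $e=0$ is immediate. Otherwise, the Cauchy--Schwarz inequality gives $I_i'\le(x+y)^2/e+\sigma$, and also
\[
(x+y)^2\le(\ell_kI_j+\ell_jI_k)(\ell_ku_j+\ell_ju_k)\le(\ell_kI_j+\ell_jI_k)\,e .
\]
Thus $X=\ell_kI_j+\ell_jI_k-(x+y)^2/e$ is non-negative. Using $e-\ell_ku_j=1-\ell_k$, we obtain
\[
X\ge eX=\ell_k(1-\ell_k)I_j+\ell_j(1-\ell_j)I_k-2xy .
\]
This is \eqref{eq:e4}.

For \eqref{eq:e5}, expand the cube and use $x+y+\sigma\le1$ to get
\[
(\alpha_i')^3\le x^3+y^3+3\alpha_j\alpha_k(\alpha_j+\alpha_k)+6\sigma(x^2+y^2)+3\sigma^2 .
\]
We have $x^3=\ell_k^2\alpha_j^3-u_k\alpha_jx^2$. Since $\hat u_k=\hat\alpha_k+u_k$, we can write $\hat\alpha_k=\hat I_k+\xi$, where
\[
\xi=\frac{\hat\alpha_ku_k}{\hat\alpha_k+u_k}\le\min(\hat\alpha_k,u_k).
\]
Together with $x^2\le\alpha_j$ and $\alpha_j(6\hat\alpha_j-\alpha_j)\le9\hat\alpha_j^2$, this gives
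\[
6\sigma x^2-u_k\alpha_jx^2\le6\hat\alpha_j\hat I_k+\xi x^2(6\hat\alpha_j-\alpha_j)\le6\hat\alpha_j\hat I_k+9\hat\alpha_k\hat I_j .
\]
Add the symmetric estimate for $y$, and use $3\sigma^2\le\frac32Q_i$. Since $15+\frac32<17$, inequality \eqref{eq:e5} follows.

\subsection*{II.C\quad Summation}

Let $\sum^*$ run over all $t$ and all six orderings $(i,j,k)$. Put
\[
A=\sum\nolimits^*m_k(1-m_k)\alpha_i\alpha_j^2,\qquad
B=\sum\nolimits^*(m_k-m_k^\nu)\alpha_iI_j,\qquad
H=\sum_t\Bigl(6\alpha_1\alpha_2\alpha_3+2\sum_i\alpha_i\sigma_i\Bigr).
\]
By \eqref{eq:waste}, we have $H\le3\omega$ at a parity node and $H=6\omega$ at an equality node.

Multiply \eqref{eq:e1} by $\alpha_i^2$ and \eqref{eq:e3} by $\alpha_i$, subtract, and sum over $i$ and $t$. After relabeling the indices, this shows that the flux of $\Phi_{\alpha^2,\alpha}$ is at least $A-H$. In the same way, \eqref{eq:e1} and \eqref{eq:e4} show that the flux of $\Phi_{I,\alpha}$ is at least $B-H$. Since $w_i\le m_i(1-m_i)$, the estimates \eqref{eq:e2} and \eqref{eq:e5} show that the flux of $\Phi_{\alpha^3,w}$ is at least
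\[
-3A-17\sum_t\sum_iw_iQ_i-\sum_t\sum_i\alpha_i\sigma_i .
\]

At an equality node, $B$, $Q_i$ and $\sigma_i$ vanish. The flux of $\Psi$ is then at least $-20H=-120\,\omega$.

At a parity node, $w_i\le\hat\ell_i(1-\hat\ell_i)+\hat\alpha_i$. Hence
\[
\sum_t\sum_iw_iQ_i\le B+6\sum_t\alpha_1\alpha_2\alpha_3\le B+3\omega .
\]
The flux of $\Psi$ is then at least $-20H-51\omega-\omega\ge-112\,\omega$. \qed

\end{document}
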